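# A direct proof of the no-gap second-order conditions for optimal control problems with pure state and mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the no-gap second-order optimality conditions of Bonnans and Hermant. They concern the control of an ordinary differential equation, with fixed initial state and free final state, under pure state constraints of arbitrary finite orders and mixed control-state constraints. The necessary condition assumes (i) a continuous control and linear independence of the active constraints, (ii) state constraints that are inactive at both ends, have finitely many junction times and satisfy strict complementarity on boundary arcs, and (iii) reducibility of the essential touch points. The sufficient condition assumes the strengthened Legendre–Clebsch condition. One application of the implicit function theorem prescribes all the constraints on the whole time interval, up to a positive factor multiplying their nominal values. Feasible variations can then be written down, and the curvature term is found by completing a square.

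*MSC:* 49K15

*Keywords:* Optimal control; State constraint; Mixed control-state constraint; Second-order optimality conditions; Quadratic growth

## 1. Introduction

The subject of this paper is the second-order theory of optimal control problems with several state constraints of arbitrary finite orders, together with mixed control-state constraints. Bonnans and Hermant [6, Theorem 6.1 and Corollary 6.2] obtained for these problems a necessary condition and a sufficient condition that involve the same quadratic form and the same cone. Their setting is that of a continuous control, linearly independent active constraints and finitely many nondegenerate junction times. We give a new, self-contained proof of this result.

The proof in [6] extends that of the scalar case [4]. It starts from Kawasaki's abstract necessary condition [12] and from his formula for its curvature term [13]. To evaluate this formula at the ends of boundary arcs, the junction conditions of Jacobson, Lele and Speyer [11] are extended to several constraints by means of a normal form of the dynamics.

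A second approach, which avoids junction conditions, was developed by Bonnans and Hermant [5], by Bonnans, de la Vega and Dupuis [1], and by Bonnans, Dupuis and Pfeiffer [2,3]. It is the simplest one known to us, and the closest to ours. It also covers endpoint constraints and nonunique multipliers, which we do not consider. Even without these, it rests on four results:

- an abstract second-order necessary condition in Banach spaces [7,8,12];
- the second-order differentiability of a local maximum, used to reformulate the problem near touch points;
- the surjectivity of the linearized constraints near the contact sets;
- the density of the radial critical directions in the critical cone, which takes much of the effort in [1].

Our proof invokes none of these results. Let $G(u)$ be the vector of all constraints, seen as a function of time, and let $x\le 0$ be its nominal value. For given functions $w$ and $\psi$, we solve

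$$G(u_\varepsilon)=(1+h_\varepsilon)\,x+\varepsilon w-\varepsilon^2\psi\qquad\text{on } [0,T].\tag{1.1}$$

The single unknown $h_\varepsilon$ both corrects the control and appears in the factor $1+h_\varepsilon$. This factor changes neither the sign nor the zeros of $x$. It does, however, make the linearization of (1.1) an invertible Volterra equation on all of $[0,T]$, so that active sets need not be tracked and nothing has to be matched between arcs.

Feasibility of $u_\varepsilon$ is read off (1.1). At a touch point it follows from the arithmetic–geometric mean inequality, which gives the curvature term. Moreover, $w$ can be chosen independently of the direction in which the control is first perturbed. Hence no approximation takes place inside the critical cone: we only approximate scalar functions, one at a time.

Several ingredients have classical sources. Building feasible curves with the implicit function theorem is the usual method in nonlinear programming under linear independence [14]. The matrix $S$ in the proof of Lemma 3.2 is the Gram matrix that arises from squared slack variables, and a variant of it appears in the multiplier estimates of Glad and Polak [10]. Linearized constraints are prescribed near the contact sets in [6, Lemma 2.3], and along a first-order boundary arc in [9]. Second-order corrections at nondegenerate maxima are also known, see [7,16]. For the sufficient condition we keep the standard weak compactness argument of [4,6], and replace the reformulation near touch points by an evaluation at a shifted time. What we contribute is equation (1.1) and the proof built on it. The junction conditions and the shooting algorithm, also studied in [6], are neither used nor reproved.

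Section 2 fixes the problem and the assumptions. Section 3 contains two lemmas, one expanding the cost and one solving (1.1). The theorem is stated and proved in Section 4. Section 5 shows that the argument allows infinitely many touch points, under a condition on the support of the multiplier.

## 2. Framework

Let $\mathcal U:=L^\infty(0,T;\mathbb R^m)$ and $\mathcal V:=L^2(0,T;\mathbb R^m)$. The problem is

$$(\mathcal P)\qquad \min_{u\in\mathcal U}\ J(u):=\int_0^T\ell(u,y_u)\,dt+\phi(y_u(T)),\tag{2.1}$$

where the state $y_u\in W^{1,\infty}(0,T;\mathbb R^n)$ solves

$$\dot y=f(u,y),\qquad y(0)=y_0,\tag{2.2}$$

under the constraints

$$G_i(u):=g_i(y_u)\le0\quad(1\le i\le r),\qquad G_i(u):=c_i(u,y_u)\le 0\quad(r<i\le r+s).\tag{2.3}$$

Pointwise relations are understood everywhere for $i\le r$ and almost everywhere for $i>r$.

**Orders of the constraints.** For $i\le r$, set $g_i^{(0)}:=g_i$, and set $g_i^{(j)}:=g^{(j-1)}_{i,y}f$ as long as $g_i^{(j-1)}$ does not depend on $u$. The *order* $q_i$ is the first $j$ for which $g_i^{(j)}$ depends on $u$. For $i>r$, set $q_i:=0$ and $g_i^{(0)}:=c_i$. Then

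$$\frac{d^j}{dt^j}G_i(u)=g_i^{(j)}(u,y_u),\qquad 0\le j\le q_i.\tag{2.4}$$

The following assumption is always in force.

**(H0)** The data $\ell,\phi,f,g,c$ are $C^2$ with locally Lipschitz second derivatives, and $f$ is Lipschitz. The orders are finite, and $f,g$ are of class $C^{1+\max_i q_i}$.

In particular, the mapping $G^{(q)}:=(g_i^{(q_i)})_{1\le i\le r+s}$ is $C^1$ on $\mathbb R^m\times\mathbb R^n$.

**Notations.** From now on $(u,y)$ is a fixed feasible trajectory, along which the derivatives of the data are evaluated. The letter $C$ denotes various constants. We write

$$x:=G(u),\qquad \Delta_i:=\{t\in[0,T]:\ x_i(t)=0\}.$$

For $v\in\mathcal V$, let $z_v$ solve $\dot z=f_uv+f_yz$, $z(0)=0$. The mapping $v\mapsto z_v$ is bounded from $\mathcal V$ to $H^1$, hence compact from $\mathcal V$ to the space of continuous functions. Its restriction to $\mathcal U$ is the derivative at $u$ of the $C^1$ mapping $u'\mapsto y_{u'}$. By Gronwall's lemma,

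$$|z_v(t)|\le C\int_0^t|v|,\qquad \|y_{u+v}-y-z_v\|_\infty\le C\|v\|_2^2,\tag{2.5}$$

the second estimate being valid for $\|v\|_\infty\le1$. The linearized constraints $w^v:=DG(u)v$ are

$$w_i^v=g_{i,y}z_v\quad(i\le r),\qquad w_i^v=c_{i,u}v+c_{i,y}z_v\quad(i>r).$$

If $q_i\ge2$, then $g_{i,y}f_u=0$, and therefore $\dot w^v_i=g^{(1)}_{i,y}z_v$.

### 2.1. First-order optimality condition

Let $H^0(u,y,p,\lambda):=\ell(u,y)+pf(u,y)+\lambda c(u,y)$. The trajectory is a *stationary point* if there are row-vector-valued multipliers $p$, $\eta$ of bounded variation and $\lambda\in L^\infty$ such that, for a.a. $t$,

$$p(t)=\int_t^TH^0_y\,d\sigma+\int_{[t,T]}d\eta\,g_y+\phi_y(y(T)),\qquad H^0_u=0,\tag{2.6}$$

and such that each of the measures

$$\mu_i:=d\eta_i\quad(i\le r),\qquad \mu_i:=\lambda_i\,dt\quad(i>r)$$

is nonnegative and concentrated on $\Delta_i$. We set $\langle\mu,w\rangle:=\sum_i\int w_i\,d\mu_i$ and $\nu^i_\tau:=\mu_i(\{\tau\})$.

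### 2.2. Touch points and assumptions

Let $i\le r$. A *touch point* of $g_i$ is an isolated point $\tau\in(0,T)$ of $\Delta_i$. It is *essential* if $\nu_\tau^i>0$, and $\mathcal E$ denotes the set of all such pairs $(i,\tau)$. It is *reducible* if $q_i\ge2$, $\ddot x_i$ is continuous at $\tau$, and $b^i_\tau:=-\ddot x_i(\tau)>0$. In that case, since $\tau$ is a maximum point of $x_i$,

$$x_i(t)=-\tfrac12b^i_\tau(t-\tau)^2+o\big((t-\tau)^2\big).\tag{2.7}$$

The necessary condition uses three assumptions.

**(H1)** The control $u$ is continuous. For every $t\in[0,T]$, the vectors $g^{(q_i)}_{i,u}(u(t),y(t))$, taken over the $i\le r+s$ with $x_i(t)=0$, are linearly independent.

**(H2)** For $i\le r$, the set $\Delta_i$ lies in $(0,T)$ and has finitely many boundary points, and $d\eta_i/dt>0$ a.e. in its interior.

**(H3)** Every essential touch point is reducible.

Under (H2), for $i\le r$ the set $\Delta_i$ consists of finitely many touch points and finitely many closed intervals of positive length, the *boundary arcs*. The latter are contained in $\operatorname{supp}\mu_i$.

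The sufficient condition uses the strengthened Legendre–Clebsch condition: for some $\alpha>0$,

$$H^0_{uu}(t)(\xi,\xi)\ge\alpha|\xi|^2\qquad\text{for all }\xi\in\mathbb R^m\text{ and a.a. }t.\tag{2.8}$$

**Remark 2.1.** Under (H1), first-order constraints have no essential touch points, so (H3) does not restrict them. Indeed, let $t\to\tau^\pm$ in $H_u^0=0$. As $\lambda$ is bounded, both vectors $\ell_u+p(\tau^\pm)f_u$ lie in the span of the gradients $c_{j,u}$ active at $\tau$. So does their difference, which by (2.6) is $\sum_{q_i=1}\nu^i_\tau g^{(1)}_{i,u}$ up to sign. By (H1), these $\nu^i_\tau$ vanish.

## 3. Variations of the cost and of the constraints

### 3.1. Expansion of the cost

At a stationary point, define the continuous quadratic form on $\mathcal V$

$$\Omega(v):=\int_0^TD^2_{(u,y)}H^0\,(v,z_v)^2\,dt+\phi_{yy}\,z_v(T)^2+\sum_{i\le r}\int_{[0,T]} g_{i,yy}\,z_v^2\,d\eta_i.\tag{3.1}$$

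The next lemma is the usual expansion of the Lagrangian $L:=J+\langle\mu,G\rangle$. It identifies $\Omega$ as the Hessian of $L$ at $u$.

**Lemma 3.1.** *Let $(u,y)$ be a stationary point. As $\|v\|_\infty\to0$,*

$$J(u+v)-J(u)=\tfrac12\Omega(v)-\langle\mu,G(u+v)\rangle+o(\|v\|_2^2).\tag{3.2}$$

**Proof.** Let $\xi:=y_{u+v}-y$. By (2.6), Fubini's theorem and $\xi(0)=0$,

$$\int_0^Tp\,\big(f(u+v,y+\xi)-f(u,y)\big)\,dt=\int_0^Tp\,\dot\xi\,dt=\int_0^TH^0_y\xi\,dt+\int d\eta\,g_y\xi+\phi_y\xi(T).$$

Together with $H^0_u=0$, this gives

$$\begin{aligned}L(u+v)-L(u)={}&\int_0^T\big[H^0(u+v,y+\xi,p,\lambda)-H^0-H^0_uv-H^0_y\xi\big]\,dt\\&+\big[\phi(y+\xi)-\phi-\phi_y\xi\big](T)+\int d\eta\,\big[g(y+\xi)-g-g_y\xi\big].\end{aligned}$$

By Taylor's formula and (2.5), the right-hand side equals $\frac12\Omega(v)+O(\|v\|_\infty\|v\|_2^2)$. Finally, $L(u)=J(u)$ because $\langle\mu,x\rangle=0$. □

### 3.2. Prescribing the constraints

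For $\kappa\in\{2,\infty\}$, let

$$\mathcal W_\kappa:=\Big\{h\in\prod_{i=1}^{r+s}W^{q_i,\kappa}(0,T):\ h_i^{(j)}(0)=0\text{ for }0\le j<q_i\Big\},\qquad \partial h:=\big(h_i^{(q_i)}\big)_{i}.$$

Then $\partial$ is an isomorphism from $\mathcal W_\kappa$ onto $L^\kappa(0,T;\mathbb R^{r+s})$. Products such as $hx$ are taken componentwise.

By (2.4), the derivatives of $G_i(u')$ of order less than $q_i$ at $t=0$ do not depend on $u'$, and $\partial G(u')=G^{(q)}(u',y_{u'})$. Hence $u'\mapsto G(u')-x$ is a $C^1$ mapping from $\mathcal U$ to $\mathcal W_\infty$. Differentiating it at $u$ gives

$$\partial w^v=Mv+G^{(q)}_yz_v,\qquad M(t):=G^{(q)}_u(u(t),y(t)).\tag{3.3}$$

By density, (3.3) holds for all $v\in\mathcal V$, and $v\mapsto w^v$ is bounded from $\mathcal V$ to $\mathcal W_2$.

**Lemma 3.2.** *Assume* (H1). *There is a bounded linear operator $R:\mathcal W_2\to\mathcal V$ with the following property. For all $v\in\mathcal U$ and $w,\psi\in\mathcal W_\infty$, and for $\varepsilon$ small enough, there exist $u_\varepsilon\in\mathcal U$ and $h_\varepsilon\in\mathcal W_\infty$ such that*

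$$G(u_\varepsilon)=(1+h_\varepsilon)x+\varepsilon w-\varepsilon^2\psi,\qquad \|h_\varepsilon\|_\infty=O(\varepsilon),\tag{3.4}$$

$$u_\varepsilon=u+\varepsilon\big(v+R(w-w^v)\big)+o(\varepsilon)\quad\text{in }\mathcal U.\tag{3.5}$$

**Proof.** Consider the $C^1$ mapping $F:\mathbb R\times\mathcal W_\infty\to\mathcal W_\infty$,

$$F(\varepsilon,h):=G(u+\varepsilon v+M^\top\partial h)-(1+h)x-\varepsilon w+\varepsilon^2\psi .$$

We have $F(0,0)=0$ and $F_\varepsilon(0,0)=w^v-w$, and $F_h(0,0)$ is the operator

$$Ah:=DG(u)(M^\top\partial h)-hx,$$

which does not depend on $v,w,\psi$. We show that $A$ is invertible on both $\mathcal W_\infty$ and $\mathcal W_2$.

Put $\beta:=\partial h$. By (3.3) and Leibniz's rule,

$$\partial Ah=S\beta-K\beta,\qquad S:=MM^\top+\operatorname{diag}(|x_i|).$$

Here $K\beta$ is a linear combination, with bounded coefficients, of $z_{M^\top\beta}$ and of the derivatives $h_i^{(j)}$ with $j<q_i$. Thus $|K\beta(t)|\le C\int_0^t|\beta|$.

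For each $t$ and each $\xi\in\mathbb R^{r+s}$,

$$\xi^\top S(t)\xi=|M(t)^\top\xi|^2+\sum_i|x_i(t)|\,\xi_i^2.$$

If this vanishes, then $\xi$ is supported on the active indices and $M(t)^\top\xi=0$, so $\xi=0$ by (H1). Since $S$ is continuous on $[0,T]$, its inverse is bounded. By induction on $k\ge1$,

$$|(S^{-1}K)^k\beta(t)|\le C^k\frac{t^{k-1}}{(k-1)!}\,\|\beta\|_1 .$$

The Neumann series of $S^{-1}K$ therefore converges in operator norm on $L^\infty$ and on $L^2$. Hence $A$ is invertible on both spaces, and the two inverses agree on $\mathcal W_\infty$.

The implicit function theorem now gives $h_\varepsilon=\varepsilon A^{-1}(w-w^v)+o(\varepsilon)$ in $\mathcal W_\infty$ with $F(\varepsilon,h_\varepsilon)=0$. Take $u_\varepsilon:=u+\varepsilon v+M^\top\partial h_\varepsilon$ and $R:=M^\top\partial A^{-1}$. □

## 4. No-gap second-order optimality conditions

### 4.1. Main result

For $\gamma\ge0$, consider the property

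$$J(u')\ge J(u)+\gamma\|u'-u\|_2^2\quad\text{for all feasible }u'\text{ in some }L^\infty\text{-neighborhood of }u.\tag{4.1}$$

The trajectory is a *local solution* if (4.1) holds with $\gamma=0$. It satisfies the *quadratic growth condition* if (4.1) holds with some $\gamma>0$. The *critical cone* is

$$\mathcal C:=\{v\in\mathcal V:\ w^v_i\le0\text{ on }\Delta_i\text{ for all }i,\ \ \langle\mu,w^v\rangle=0\}.\tag{4.2}$$

For $v\in\mathcal C$, the signs force $w_i^v=0$ $\mu_i$-a.e. for every $i$.

Let $\mathcal T$ be a finite set of pairs $(i,\tau)$, with $\tau$ a reducible touch point of $g_i$. Define

$$\Sigma_{\mathcal T}(w):=\sum_{(i,\tau)\in\mathcal T}\nu^i_\tau\,\frac{\dot w_i(\tau)^2}{b^i_\tau},$$

which is continuous on $\mathcal W_2$ because these $q_i$ are at least $2$. Define also

$$Q_{\mathcal T}(v):=\Omega(v)+\Sigma_{\mathcal T}(w^v)=\Omega(v)-\sum_{(i,\tau)\in\mathcal T}\nu_\tau^i\,\frac{\big(g^{(1)}_{i,y}(y(\tau))z_v(\tau)\big)^2}{\frac{d^2}{dt^2}g_i(y(t))|_{t=\tau}}.\tag{4.3}$$

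**Theorem 4.1.** *Let $(u,y)$ be a stationary point of $(\mathcal P)$, with multipliers $(p,\eta,\lambda)$.*

(i) *(Necessary condition) Assume* (H1)–(H3). *If $(u,y)$ is a local solution, then $Q_{\mathcal E}\ge0$ on $\mathcal C$. More generally,* (4.1) *implies*

$$Q_{\mathcal E}(v)\ge2\gamma\|v\|_2^2\qquad\text{for all }v\in\mathcal C.\tag{4.4}$$

(ii) *(Sufficient condition) Assume* (2.8), *and let $\mathcal T$ be a finite, possibly empty, set of reducible touch points. If $Q_{\mathcal T}(v)>0$ for all $v\in\mathcal C\setminus\{0\}$, then the quadratic growth condition holds.*

Taking $\mathcal T=\mathcal E$ gives the following characterization.

**Corollary 4.2.** *A stationary point satisfying* (H1)–(H3) *and* (2.8) *satisfies the quadratic growth condition if and only if $Q_{\mathcal E}(v)>0$ for all $v\in\mathcal C\setminus\{0\}$.*

**Remark 4.3.** These statements contain Theorem 6.1 and Corollary 6.2 of [6], where $\mathcal C$ is written $\hat C_{L^2}(u)$. In the labels of that paper:

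- (H0) is (A0) with (A0$_q$).
- (H1) is part of (A2)–(A3). The rank condition is meant for all $t$, as specified after (2.30) there.
- (H2) is (A1), (A4)(i) and (A6)(i).
- (H3) is (A5)(ii).

Part (i) does not need the remaining assumptions of [6], namely the condition (A5)(i) on entry and exit points, the Legendre–Clebsch condition and the $C^{2\max q_i}$ regularity of the data.

As in [6], the multipliers are among the data of the statement. Under (H1)–(H2) they are unique. Indeed, Lemmas 3.1 and 3.2 with $v=0$ and $\psi=0$ give $\langle\mu,w\rangle=\lim_{\varepsilon\to0}(J(u)-J(u_\varepsilon))/\varepsilon$ for all $w\in\mathcal W_\infty$. This determines $\mu$, and then (2.6) determines $p$.

### 4.2. Proof of the necessary condition

Call $w\in\mathcal W_\infty$ *admissible* if

(a) $w_i=0$ $\mu_i$-a.e., for all $i$;

(b) for $i>r$, $w_i\le C|x_i|$ for some constant $C$;

(c) for $i\le r$, $w_i\le0$ in a neighborhood of each point of $\Delta_i$, with the possible exception of finitely many essential touch points.

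For each touch point $\tau$ of $g_i$, fix a nonnegative function $\rho^i_\tau\in C_c^\infty(0,T)$ that equals $1$ near $\tau$ and whose support meets $\Delta_i$ only at $\tau$.

*Step 1. For every $v\in\mathcal U$ and every admissible $w$,*

$$\Omega(\tilde v)+\Sigma_{\mathcal E}(w)\ge2\gamma\|\tilde v\|_2^2,\qquad\text{where }\tilde v:=v+R(w-w^v).\tag{4.5}$$

Let $\mathcal F\subset\mathcal E$ be the finite set of exceptions in (c). For $(i,\tau)\in\mathcal F$, choose $a^i_\tau>\dot w_i(\tau)^2/(2b^i_\tau)$. Set

$$\psi_i:=\sum_{\tau:\,(i,\tau)\in\mathcal F}a^i_\tau\rho^i_\tau,$$

an empty sum being zero. For $(i,\tau)\in\mathcal F$ we have $w_i(\tau)=0$ by (a), so (2.7) gives

$$\lim_{t\to\tau}\frac{w_i(t)^2}{|x_i(t)|}=\frac{2\dot w_i(\tau)^2}{b^i_\tau}<4a^i_\tau .$$

Hence there is $\theta\in(0,1)$ such that $w_i^2\le4\theta|x_i|\psi_i$ near each of these points. We claim that, for small $\varepsilon>0$ and all $i$,

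$$\varepsilon w_i\le\theta|x_i|+\varepsilon^2\psi_i\qquad\text{on }[0,T].\tag{4.6}$$

For $i>r$ this follows from (b). Let $i\le r$. Near an exceptional point, (4.6) holds for all $\varepsilon>0$ by the arithmetic–geometric mean inequality. Near any other point of $\Delta_i$, it holds because $w_i\le0$. Outside these open neighborhoods, which do not depend on $\varepsilon$, the function $|x_i|$ has a positive lower bound. This proves the claim.

Let $u_\varepsilon$ be given by Lemma 3.2. By (3.4) and (4.6), for small $\varepsilon>0$,

$$G_i(u_\varepsilon)\le(1+h_{\varepsilon,i}-\theta)\,x_i\le0,$$

so $u_\varepsilon$ is feasible. Since $x_i$ and $w_i$ vanish $\mu_i$-a.e., (3.4) also gives $\langle\mu,G(u_\varepsilon)\rangle=-\varepsilon^2\sum_{\mathcal F}\nu^i_\tau a^i_\tau$. By (4.1), (3.2) and (3.5),

$$\gamma\|\tilde v\|_2^2\le\lim_{\varepsilon\downarrow0}\frac{J(u_\varepsilon)-J(u)}{\varepsilon^2}=\tfrac12\Omega(\tilde v)+\sum_{\mathcal F}\nu^i_\tau a^i_\tau .$$

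Let each $a^i_\tau$ decrease to $\dot w_i(\tau)^2/(2b^i_\tau)$. Since $\Sigma_{\mathcal F}\le\Sigma_{\mathcal E}$, we obtain (4.5).

*Step 2. Let $w\in\mathcal W_2$ satisfy, for all $i$,*

$$w_i\le0\ \text{ on }\Delta_i,\qquad w_i=0\ \ \mu_i\text{-a.e.}\tag{4.7}$$

*Then $w$ is the limit in $\mathcal W_2$ of admissible functions $w_k$.*

For $i>r$, let $w_{k,i}:=w_i$ where $-k\le w_i\le k|x_i|$, and $w_{k,i}:=0$ elsewhere. These functions are bounded and satisfy (a) and (b). They converge to $w_i$ a.e. by (4.7), hence in $L^2$ by dominated convergence.

For $i\le r$, we use the standard description of $H^q_0$ on a bounded interval: a function in $H^q$ whose derivatives of orders $0,\dots,q-1$ vanish at both ends is an $H^q$-limit of smooth compactly supported functions.

Let $B$ be the union of the boundary arcs of $g_i$. By (H2) and (4.7), $w_i=0$ on $B$. Its derivatives of order less than $q_i$ are continuous, so they vanish on $B$; they also vanish at $0$. Extend $w_i$ to a function in $H^{q_i}(0,T+1)$ that vanishes near $T+1$, and apply the above fact on each of the finitely many components of $(0,T+1)\setminus B$. This yields smooth functions $\omega_k$, each vanishing near $B\cup\{0\}$, that converge to $w_i$ in $H^{q_i}(0,T)$ and hence uniformly. Set

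$$w_{k,i}:=\omega_k+\sum_\tau\Big(w_i(\tau)-\omega_k(\tau)-\frac{e_\tau}{k}\Big)\rho^i_\tau ,$$

where $\tau$ runs over the finite set $\Delta_i\setminus B$, with $e_\tau=0$ if $\tau$ is essential and $e_\tau=1$ otherwise. The coefficients tend to zero, so $w_{k,i}\to w_i$ in $H^{q_i}$. Moreover, $w_{k,i}$ vanishes near $B\cup\{0\}$ and at the essential touch points, and it is negative at the other points of $\Delta_i\setminus B$. Thus (a) and (c) hold.

*Step 3. Conclusion.* Let $v\in\mathcal C$. Then $w^v$ satisfies (4.7), so Step 2 gives admissible $w_k\to w^v$ in $\mathcal W_2$. Take any $v_k\in\mathcal U$ with $v_k\to v$ in $\mathcal V$; these need not be critical. Then $w_k-w^{v_k}\to0$ in $\mathcal W_2$, so

$$v_k+R(w_k-w^{v_k})\to v\quad\text{in }\mathcal V.$$

Passing to the limit in (4.5), written for $(v_k,w_k)$, gives (4.4). □

### 4.3. Proof of the sufficient condition

Suppose that quadratic growth fails. Then there are feasible controls $u_k\ne u$, converging to $u$ in $\mathcal U$, such that

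$$J(u_k)-J(u)\le\varepsilon_k^2/k,\qquad\varepsilon_k:=\|u_k-u\|_2.$$

Along a subsequence, $v_k:=(u_k-u)/\varepsilon_k$ converges weakly in $\mathcal V$ to some $v$ with $\|v\|_2\le1$. By Lemma 3.1,

$$\Omega(v_k)+2d_k\le o(1),\qquad d_k:=-\varepsilon_k^{-2}\langle\mu,G(u_k)\rangle\ge0.\tag{4.8}$$

In particular, $(d_k)$ is bounded.

*The limit is critical.* Let $w_k:=(G(u_k)-x)/\varepsilon_k$. By (2.5) and the compactness of $v\mapsto z_v$, we have $(y_{u_k}-y)/\varepsilon_k\to z_v$ uniformly. Therefore $w_{k,i}\to w^v_i$ uniformly for $i\le r$. If $q_i\ge2$, then also $\dot w_{k,i}\to\dot w^v_i$ uniformly, by (2.4) with $j=1$. For $i>r$, Taylor's formula gives $\|w_{k,i}-w_i^{v_k}\|_2=O(\|u_k-u\|_\infty)$, so $w_{k,i}\rightharpoonup w_i^v$ in $L^2$. Since $w_{k,i}\le0$ on $\Delta_i$ and $\langle\mu,w_k\rangle=-\varepsilon_kd_k\to0$, we get $v\in\mathcal C$.

*The curvature term.* Let $(i,\tau)\in\mathcal T$, and set $\sigma:=\dot w^v_i(\tau)/b^i_\tau$ and $t_k:=\tau+\varepsilon_k\sigma$. Feasibility at time $t_k$ and (2.7) give

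$$\begin{aligned}-G_i(u_k)(\tau)&\ge G_i(u_k)(t_k)-G_i(u_k)(\tau)=x_i(t_k)+\varepsilon_k\int_\tau^{t_k}\dot w_{k,i}\,dt\\&=\varepsilon_k^2\Big(-\tfrac12b^i_\tau\sigma^2+\sigma\dot w_i^v(\tau)+o(1)\Big)=\varepsilon_k^2\Big(\frac{\dot w^v_i(\tau)^2}{2b^i_\tau}+o(1)\Big).\end{aligned}$$

The integrands in $d_k$ are nonnegative. Keeping only the atoms in $\mathcal T$, we obtain

$$\liminf_k2d_k\ge\Sigma_{\mathcal T}(w^v).\tag{4.9}$$

*Conclusion.* Since $v_k-v\rightharpoonup0$ and $z_{v_k-v}\to0$ uniformly, (2.8) gives

$$\Omega(v_k)=\Omega(v)+\int_0^TH^0_{uu}(v_k-v)^2\,dt+o(1)\ge\Omega(v)+\alpha\big(1-\|v\|_2^2\big)+o(1).$$

Combining this with (4.8) and (4.9),

$$Q_{\mathcal T}(v)+\alpha\big(1-\|v\|_2^2\big)\le0.$$

If $v=0$, the left-hand side equals $\alpha>0$. If $v\ne0$, it is at least $Q_{\mathcal T}(v)>0$. Both cases are contradictory. □

## 5. Final remark: Extension to infinitely many touch points

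The proof of Theorem 4.1 is now complete. We add an extension, motivated by the fact that touch points of a third-order constraint can accumulate [15]. Lemma 3.2 and Step 1 do not use the finiteness in (H2), and (H2) can be weakened as follows.

**(H2′)** For $i\le r$, the set $\Delta_i$ lies in $(0,T)$, and each accumulation point of $\Delta_i$ is an accumulation point of $\operatorname{supp}\mu_i$.

There are at most countably many touch points. For an infinite set $\mathcal T$ of reducible ones, $\Sigma_{\mathcal T}$ is a series of nonnegative terms, with values in $[0,+\infty]$.

**Proposition 5.1.** *Theorem* 4.1(i) *and Corollary* 4.2 *hold with* (H2′) *in place of* (H2), *their other assumptions being unchanged. Theorem* 4.1(ii) *holds for an arbitrary set $\mathcal T$ of reducible touch points.*

**Proof.** Inequality (4.9) holds for every finite subset of $\mathcal T$, hence for $\mathcal T$. This proves the last assertion, and it remains to prove (4.4). For $i\le r$, let $E_i$ be the compact set of accumulation points of $\Delta_i$.

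First let $w\in\mathcal W_2$ satisfy (4.7), with $w_i=0$ near $E_i$ for each $i\le r$. In Step 2, take for $B$ a finite union of nondegenerate closed subintervals of $(0,T)$ such that $w_i=0$ on $B$ and $E_i\subset\operatorname{int}B$. Then $\Delta_i\setminus B$ is finite, and the corresponding $\rho^i_\tau$ can be chosen with supports disjoint from $B$. The construction gives admissible $w_k\to w$ with $w_{k,i}=0$ near $B$, so that $\Sigma_{\mathcal E}(w_k)\to\Sigma_{\mathcal E}(w)$. Hence (4.5) holds for this $w$ and, by continuity, for all $v\in\mathcal V$.

Now let $v\in\mathcal C$, $w:=w^v$ and $i\le r$. Since $w_i=0$ on $\operatorname{supp}\mu_i$, (H2′) and Rolle's theorem show that $w_i^{(j)}=0$ on $E_i$ for $j<q_i$. Consequently $w_i^{(q_i)}=0$ a.e. on $E_i$.

Take smooth functions $0\le\zeta_\delta\le1$ with $|\zeta_\delta^{(j)}|\le C\delta^{-j}$ for $j\le q_i$, equal to $0$ where $\operatorname{dist}(t,E_i)\le\delta$ and to $1$ where $\operatorname{dist}(t,E_i)\ge3\delta$. Each component of $U_\delta:=\{t:0<\operatorname{dist}(t,E_i)<3\delta\}$ has length at most $6\delta$ and an endpoint in $E_i$. Poincaré's inequality thus gives

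$$\|w_i^{(j)}\|_{L^2(U_\delta)}\le(6\delta)^{q_i-j}\|w_i^{(q_i)}\|_{L^2(U_\delta)},\qquad 0\le j\le q_i.$$

By Leibniz's rule, and because $U_\delta$ decreases to the empty set,

$$\big\|\big((1-\zeta_\delta)w_i\big)^{(q_i)}\big\|_2\le C\|w_i^{(q_i)}\|_{L^2(U_\delta)}\to0\qquad\text{as }\delta\downarrow0.$$

Let $w_\delta$ be obtained from $w$ by applying this cutoff to each component $i\le r$. Then $w_\delta\to w$ in $\mathcal W_2$, and (4.5) holds for $(v,w_\delta)$ by the first case. At an essential touch point, $w_i(\tau)=0$, so $\dot w_{\delta,i}(\tau)=\zeta_\delta(\tau)\dot w_i(\tau)$. Hence $\Sigma_{\mathcal E}(w_\delta)\le\Sigma_{\mathcal E}(w)$, and letting $\delta\downarrow0$ gives (4.4). □
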